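# The Guaranteed Gain of Learning Inconsistency Reasons across Program Splits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trans-unit propagation evaluates a split answer set program by learning *inconsistency reasons (IRs)* of a later unit and adding them as constraints to an earlier one. Its best-case speedup is exponential. We ask what it can guarantee when both the split and the IRs are chosen optimally. We consider inconsistent ground programs with $n$ independent guesses and constraints of at most $k$ literals, for fixed $k$. IRs must be *local*, i.e., justified by the rules that the current input does not switch off, as are the IRs found by conflict analysis.

If each of two units gets a constant fraction of the guesses and $k\ge4$, the guaranteed reduction in unit evaluations over exhaustive enumeration is a factor $2^{G}$, where $G$ lies between $\Omega(n^{1/\lfloor k/2\rfloor})$ and $O((n\log n)^{1/\lfloor k/2\rfloor})$. The hard programs have backtracking refutations of size $O(n^3)$ when they are not split. If the later unit gets $n^\beta$ guesses for fixed $0<\beta<1$, then $G=n^{\Theta(1/\sqrt k)}$ for large $k$. As an application, for large $k$ the worst-case size of Davis–Putnam refutations of $k$-CNFs under the best variable order is $2^{n-n^{\Theta(1/\sqrt k)}}$.

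## 1 Introduction

In Answer Set Programming (ASP), a search problem is typically written as rules that guess a candidate and constraints that check it. HEX-programs add external sources, which make grounding expensive. They are therefore split into *units* that are grounded and solved one after the other [6]. The price is that a later unit may reject many inputs, one at a time, for the same reason.

Redl [13] addresses this with **trans-unit (tu-)propagation**. When a unit is inconsistent, the solver computes an **inconsistency reason (IR)**, a partial input all of whose completions are inconsistent, and forbids it in an earlier unit. He shows an exponential speedup in the best case, and in his benchmarks the method scales better than both plain splitting and monolithic evaluation.

One may hope to turn this into a guarantee by choosing better splits, better IRs, or a better order of inputs. We determine how far these three improvements can go together. We study programs in which the guesses can be divided between the units in any way, and we do not charge for finding the split or the IRs. We only require IRs to be *local*: they must follow from the rules that remain under the current input. This restriction comes with the purpose of splitting, which is to avoid grounding the other rules.

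If the first unit has $d$ guesses and $2^{d-G}$ local IRs suffice, we say that the split *gains* $G$. Table 1 shows the gain that the best split guarantees. For instance, with constraints of four literals every inconsistent program has a balanced split with gain $\Omega(\sqrt n)$. For some such programs every balanced split gains only $O(\sqrt{n\log n})$, although a backtracking search of cubic size refutes the unsplit program.

| Guesses in the second unit | Some split always gains | For some program, every split gains at most |
|---|---|---|
| between $\varepsilon n$ and $(1-\varepsilon)n$, for $k\ge4$ | $\Omega(n^{1/\lfloor k/2\rfloor})$ | $O((n\log n)^{1/\lfloor k/2\rfloor})$ |
| $\lfloor n^\beta\rfloor$, for large $k$ | $n^{\sqrt{(1-\beta)/k}-o(1)}$ | $n^{2\sqrt{(1-\beta)/k}+O(1/k)}$ |

*Table 1: Gain with local IRs, for inconsistent programs with $n$ guesses and constraints of at most $k$ literals.*

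None of the bounds needs a complexity assumption. The paper proceeds as follows:

- Section 2 fixes the notation.
- Section 3 defines local IRs and the gain, and states the main results.
- Section 4 constructs easy programs for which all splits are bad.
- Section 5 finds good splits for arbitrary programs.
- Section 6 applies the results to Davis–Putnam resolution.
- Section 7 discusses related work and credits the techniques we use, and Section 8 concludes.
- Appendix A contains the proofs.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$. The parameters $k,r,t,\varepsilon,\beta$ are fixed and $n$ is sufficiently large. Constants in asymptotic bounds in $n$ may depend on these parameters.

**Nogoods.** Let $V$ be a set of $n$ atoms. A *literal* is $\mathbf{T}x$ or $\mathbf{F}x$ with $x\in V$. A set of literals is *consistent* if it does not contain both literals of any atom. An *assignment* to $U\subseteq V$ consists of one literal for each atom of $U$. For a set $S$ of literals, $S|_U$ is its part over $U$.

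A *nogood* $\delta$ is a consistent set of literals. An assignment *violates* $\delta$ if it contains $\delta$, and it *disables* $\delta$ if it contains the complement of a literal of $\delta$. A set $\Delta$ of nogoods is *unsatisfiable* if every assignment to $V$ violates a member of $\Delta$. It has *width* $k$ if all its members have at most $k$ literals.

**Programs and splits.** The program $P_\Delta$ has a guess $x\vee\bar x\leftarrow$ for each $x\in V$. For each $\delta\in\Delta$ it has a constraint whose body contains $x$ for $\mathbf Tx\in\delta$ and $\mathit{not}\,x$ for $\mathbf Fx\in\delta$. The program is inconsistent iff $\Delta$ is unsatisfiable, which we assume throughout. The atoms $\bar x$ play no further role.

A *split* is a set $B\subseteq V$, and we always write $D=V\setminus B$. Unit $u_1$ contains the guesses for $D$. Unit $u_2$ contains the guesses for $B$ and the constraints. Constraints over $D$ may also be copied to $u_1$. An *input* is an assignment to $D$.

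**Trans-unit propagation.** An *IR* of $u_2$ is a consistent set $R$ of literals over $D$ such that $u_2$ is inconsistent under every input $\alpha\supseteq R$. This is the pair $(R^+,R^-)$ of [13], written as one set. A *round* takes an input $\alpha$ that violates no constraint of $u_1$, evaluates $u_2$ under $\alpha$, and adds an IR $R\subseteq\alpha$ to $u_1$ as a constraint. The run ends when no input is left.

**Refutations.** A *search tree* for $\Delta$ branches on atoms so that every branch violates a nogood of $\Delta$. *Resolution* on $x$ derives $\delta\cup\delta'$ from $\delta\cup\{\mathbf Tx\}$ and $\delta'\cup\{\mathbf Fx\}$. A *refutation* derives $\emptyset$, and its size is its number of nogoods. Search trees correspond to tree-like refutations. With suitable decisions and restarts, a monolithic conflict-driven solver simulates any refutation with polynomial overhead [12].

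## 3 Measuring the Gain of Trans-Unit Propagation

### 3.1 Local Inconsistency Reasons

Some restriction on IRs is needed. The empty set is always an IR of $u_2$ in our setting, but establishing this amounts to solving the unsplit program.

**Definition 1.** A consistent set $R$ of literals over $D$ is a *local IR* if $R\cup\tau$ contains a nogood of $\Delta$ for every assignment $\tau$ to $B$.

Let $u_2^\alpha$ be $u_2$ without the constraints that $\alpha$ disables. These are the rules that a grounder can drop once it knows the input.

**Proposition 1.** *A subset $R$ of an input $\alpha$ is an IR of $u_2^\alpha$ iff it is a local IR.*

Hence every sound procedure that sees only $u_2^\alpha$ returns local IRs. This includes the conflict analysis of [13, Algorithms 1 and 2], with constraints represented by their nogoods. There the input is assigned at decision level 0, so a disabled nogood never becomes unit or violated, and a run on $u_2$ is also a run on $u_2^\alpha$. Minimizing the result with respect to $u_2^\alpha$ keeps it local.

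**Definition 2.** Let $\mathit{cov}(\Delta,B)$ be the least number of local IRs such that every input contains one of them. We define

$$\mathit{gain}(\Delta,B)=|D|-\log_2\mathit{cov}(\Delta,B),\qquad G_k(n,b)=\min_{\Delta}\ \max_{|B|=b}\ \mathit{gain}(\Delta,B),$$

where $\Delta$ ranges over the unsatisfiable nogood sets of width $k$ over $n$ atoms.

Every run with local IRs takes at least $\mathit{cov}(\Delta,B)-|\Delta|$ rounds, because the learned IRs and the copied constraints together cover all inputs. A run that draws its IRs from an optimal cover takes at most $\mathit{cov}(\Delta,B)$ rounds. As $|\Delta|$ is polynomial, the difference does not affect our bounds. Plain splitting takes at most $2^{|D|}$ rounds, and exactly that many if no constraint is copied.

**Example 1.** Let $\Delta$ consist of $\{\mathbf Fz_1,\dots,\mathbf Fz_m\}$ and of $\{\mathbf Tz_i,\mathbf Tx_i\}$ and $\{\mathbf Tz_i,\mathbf Fx_i\}$ for $i\in[m]$. For $B=\{z_1,\dots,z_m\}$, every local IR mentions every $x_i$, so $\mathit{cov}(\Delta,B)=2^m$. For $B=\{x_1,\dots,x_m\}$, the $m+1$ IRs $\{\mathbf Tz_i\}$ and $\{\mathbf Fz_1,\dots,\mathbf Fz_m\}$ suffice.

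Thus a single bad split is easy to arrange. The difficulty is to defeat all splits with short constraints. Lower bounds for two units also apply to longer lists of units.

**Proposition 2.** *Let the guesses be distributed over a list $u_1,\dots,u_m$ of units, each of which learns only IRs that are local for its original and received constraints. Let $B$ be the atoms guessed in $u_{i+1},\dots,u_m$. Then every complete run learns at least $\mathit{cov}(\Delta,B)-|\Delta|$ IRs.*

### 3.2 Main Results

For balanced splits we obtain the exact exponent for every width $k\ge4$.

**Theorem 1.** *Let $k\ge4$, $r=\lfloor k/2\rfloor$ and $\varepsilon>0$. For $\varepsilon n\le b\le(1-\varepsilon)n$,*

$$\Omega(n^{1/r})\ \le\ G_k(n,b)\ \le\ O\big((n\log n)^{1/r}\big).$$

*The upper bound is witnessed by a nogood set that has a search tree with $O(n^3)$ leaves.*

A smaller second unit changes the dependence on $k$ from $1/k$ to $1/\sqrt k$.

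**Theorem 2.** *Let $0<\beta<1$, $b=\lfloor n^\beta\rfloor$ and $\theta_0=\sqrt{(1-\beta)/k}$.*

1. *For every fixed $\theta<\theta_0$ we have $G_k(n,b)\ge n^\theta$.*
2. *If $k$ is large enough in terms of $\beta$, then $G_k(n,b)=O(n^{2\theta_0+C/k})$, where $C$ depends only on $\beta$. This is witnessed by a nogood set that has a resolution refutation of polynomial size.*

## 4 Programs without Good Splits

### 4.1 Isolation and Selectors

We first extract what makes the first split in Example 1 bad. An assignment $\gamma$ to a set $Z$ *isolates* an atom $x\notin Z$ if every nogood of $\Delta$ that $\gamma$ does not disable mentions $x$.

**Lemma 1.** *Let $Y,Z\subseteq V$ be disjoint. Suppose that every $x\in Y$ is isolated by an assignment $\gamma_x$ to $Z$, and that all $\gamma_x$ agree on $Z\cap D$. Then $\mathit{gain}(\Delta,B)\le n-|Y|$.*

We therefore need a small pattern that can isolate almost every atom and can be placed inside any given $B$. The placement is controlled by selectors.

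**Definition 3.** A *selector* $s$ with $q$ options has atoms $z_1,\dots,z_q,w_1,\dots,w_{q-1}$ and nogoods $\{\mathbf Tw_{j-1},\mathbf Fw_j,\mathbf Fz_j\}$ for $j\in[q]$, where literals over $w_0$ and $w_q$ are omitted. We write $[s=j]$ for $\mathbf Tz_j$. To *set* $s$ to $j$ is to make $z_j,w_1,\dots,w_{j-1}$ true and its other atoms false.

Setting a selector disables all its nogoods. If all $z_j$ are false, one of its nogoods is violated.

Below, patterns are written over *placeholders*, which are then replaced by atoms. Inconsistent sets that arise from a replacement are discarded.

### 4.2 Balanced Splits

Fix $r\ge2$ and $0<\varepsilon<1$. Our nogoods spend $r-1$ literals on locating the pattern, $r$ literals on naming an atom, and one literal on that atom. Put

$$h=\lceil 28r/\varepsilon\rceil,\qquad \mu=\frac{\varepsilon}{4\binom{h}{7r}},\qquad \lambda=(\mu/3)^3 .$$

Let $L$ be the least integer with $(\lambda L^2)^r\ge3n\ln n$, and let $y=L^2$. Then $y=\Theta((n\log n)^{1/r})=o(n)$.

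**Atoms.** There are $r-1$ *frame selectors*, each with $y$ options. For each *chain* $(\rho,d)\in[r]\times[2]$ there is a selector $\mathit{start}$ with options $[L]^2$, and for each $i\in[L]$ a selector $\mathit{succ}_i$ with options $i+1,\dots,L+1$. The selectors use at most $10ry$ atoms. Let $X$ be the set of the remaining atoms.

Divide $X$ into *blocks* of $hy$ atoms, leaving fewer than $hy$ atoms over. Divide each block into $y$ *cells* indexed by $[L]^2$, and number the atoms of each cell from $1$ to $h$.

Fix a map $g\colon([L]^2)^r\to X$ with the following property, which a random map has with high probability (Appendix A):

(∗) For every $U\subseteq[L]^2$ with $|U|\ge\lambda y$, the image $g(U^r)$ misses fewer than $y$ atoms of $X$.

**The pattern.** Each chain $(\rho,d)$ has placeholders $e_{i,m},f_{i,m},a_{i,m}$ for $i,m\in[L]$. We call $m$ the *line* and $i$ the *position*. These placeholders belong to cell $(i,m)$ if $d=1$, and to cell $(m,i)$ if $d=2$. For $\rho\in[r]$ and $\omega\in[L]^2$ there is also a placeholder $o^\rho_\omega$, which belongs to cell $\omega$. Thus $7r$ placeholders belong to each cell.

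The pattern consists of the following sets, for all values of the indices. The first three exist once per chain.

$$
\begin{aligned}
&\{[\mathit{start}=(i,m)],\ \mathbf Fe_{i,m}\} &&(1)\\
&\{\mathbf Te_{i,m},\ \mathbf Ff_{i,m},\ \mathbf Fa_{i,m}\} &&(2)\\
&\{[\mathit{succ}_i=i'],\ \mathbf Tf_{i,m},\ \mathbf Fe_{i',m}\} &&(3)\\
&\{\mathbf Ta^{\rho,1}_{i,m},\ \mathbf Ta^{\rho,2}_{j,m'},\ \mathbf Fo^\rho_{(i,j)}\} &&(4)\\
&\{\mathbf To^1_{\omega_1},\dots,\mathbf To^r_{\omega_r},\ \sigma\,g(\omega_1,\dots,\omega_r)\},\quad\sigma\in\{\mathbf T,\mathbf F\} &&(5)
\end{aligned}
$$

In (3), the last literal is omitted if $i'=L+1$.

Intuitively, each chain moves a token along the positions chosen by its selectors. The token must stop somewhere, which makes an $a$-atom true. By (4), two chains together choose a cell, and by (5), $r$ cells name an atom. Using two short chains per cell keeps the number of selector atoms at $O(y)$.

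**The nogood set.** A *frame* is a block together with a set $J\subseteq[h]$ of size $7r$. It maps the placeholders of each cell, in a fixed order, to the atoms with numbers in $J$ in that cell of the block. There are at most $\binom h{7r}n/(hy)\le y^{r-1}$ frames, so we can assign a frame to each $v\in[y]^{r-1}$ such that every frame occurs.

The set $\Delta^{\mathrm{bal}}$ contains the nogoods of the selectors. For each $v$ it also contains the images of (1)–(5) under the frame of $v$, each extended by the $r-1$ literals which state that the frame selectors have the values $v$.

**Proposition 3.** *The set $\Delta^{\mathrm{bal}}$ has width $2r$ and a search tree with $O(n^3)$ leaves. For every $B$ with $|B|\ge\varepsilon n$ we have $\mathit{gain}(\Delta^{\mathrm{bal}},B)\le18ry$.*

### 4.3 Unbalanced Splits

A small set $B$ need not be dense in any block. We therefore give each placeholder an address of its own. Fix integers $r\ge3$ and $1\le t<r$, and let $q=\lceil n^{1/r}\rceil$.

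The pattern has $r$ *inner* selectors $s_1,\dots,s_r$ with $q$ options each. Their $M=r(2q-1)$ atoms are the placeholders. The program has $r-t$ *global* selectors, and $t$ *address* selectors for each placeholder, all with $q$ options. These use $O(q^2)=o(n)$ atoms. Let $X$ be the set of the remaining atoms, and fix a surjection $j\mapsto x_j$ from $[q]^r$ onto $X$. The pattern consists of the nogoods of the inner selectors and the sets

$$\{[s_1=j_1],\dots,[s_r=j_r],\ \sigma x_j\},\qquad j=(j_1,\dots,j_r)\in[q]^r,\ \sigma\in\{\mathbf T,\mathbf F\}.\tag{6}$$

The set $\Delta^{\mathrm{unb}}$ contains the nogoods of the global and address selectors, and all *instances* of pattern sets. To form an instance, choose $v\in[q]^{r-t}$, and choose $v_c\in[q]^t$ for each placeholder $c$ in the set. Replace each $c$ by $x_{(v,v_c)}$. Then add the literals which state that the global selectors have the values $v$ and that the address selectors of each such $c$ have the values $v_c$.

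**Proposition 4.** *The set $\Delta^{\mathrm{unb}}$ has width $r(t+2)-t+1$ and a resolution refutation of polynomial size. There is a constant $C'$ such that $\mathit{gain}(\Delta^{\mathrm{unb}},B)\le C'n^{2/r}$ whenever $|B|\ge C'n^{(r-t+1)/r}$.*

## 5 Finding Good Splits

For the converse bounds we first simplify $\Delta$. If many nogoods share a part and are otherwise disjoint, then almost every input makes one of the remainders true. The shared part then acts like a nogood. Here and below, sets of literals are *disjoint* if they share no atom.

**Lemma 2.** *Let $\Delta$ have width $k$ and let $p\ge1$ be an integer. There is a family of at most $(2kp)^k$ literal sets, called stems, with the following properties.*

1. *Every nogood of $\Delta$ contains a stem.*
2. *Every stem $S$ is in $\Delta$ or is contained in $p$ nogoods $\delta\in\Delta$ whose remainders $\delta\setminus S$ are pairwise disjoint.*
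3. *For every $d\ge1$ there is a set $H_d$ of at most $(2kp)^d$ atoms such that every stem $S$ has at least $\min(d,|S|)$ atoms in $H_d$.*

Given $B$ and an input $\alpha$, call a stem $S$ *active* if $S|_D\subseteq\alpha$, and call $S|_B$ its *trace*. A *minimal trace* is a trace of an active stem that is inclusion-minimal among these.

**Definition 4.** The pair $(B,\alpha)$ is *good* if

- (G1) every stem $S$ is contained in some $\delta\in\Delta$ with $\delta\setminus S\subseteq\alpha$, and
- (G2) for every $j$, at most $(2k^2p)^j$ minimal traces have size $j$.

**Lemma 3.** *Let $\eta>0$. Put each atom into $B$ independently, with a probability that may depend on the atom but is at most $1-2\eta$. Choose the input $\alpha$ uniformly. Then $(B,\alpha)$ fails to be good with probability at most $2(2n+1)^k\exp(-\eta^kp)$.*

For a good pair, one nogood per minimal trace yields a local IR. This IR is short if the traces are short. For balanced splits we achieve this by keeping $H_r$ in the first unit. For unbalanced splits a random choice of $B$ suffices.

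**Proposition 5.** *Let $\Delta$ be unsatisfiable of width $k\ge2$.*

1. *For every $b\le(1-\varepsilon)n$, some $B$ of size $b$ has $\mathit{gain}(\Delta,B)=\Omega(n^{1/\lfloor k/2\rfloor})$.*
2. *Let $0<\beta<1$ and fix $\theta<\sqrt{(1-\beta)/k}$. For every $b\le n^\beta$, some $B$ of size $b$ has $\mathit{gain}(\Delta,B)\ge n^\theta$.*

## 6 Application: The Worst Case of Davis–Putnam Resolution

A refutation is *ordered* if there is a linear order of the atoms that the resolved atoms follow on every path from $\Delta$ to $\emptyset$. The Davis–Putnam procedure [5] produces such refutations. Nogood sets of width $k$ are $k$-CNFs in a different notation.

The nogoods obtained by eliminating an initial segment $B$ of the order are local IRs. Our bounds therefore determine how much the best order saves over a truth table.

**Theorem 3.** *Let $k\ge11$.*

1. *Every unsatisfiable $k$-CNF with $n$ variables has an ordered refutation of size $O\big(2^{\,n-n^{1/(\sqrt k+1)}}\big)$.*
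2. *Let $r=\lfloor\sqrt{k-2}\rfloor$. Some $k$-CNF with $n$ variables has a resolution refutation of polynomial size, while its ordered refutations have size at least $2^{\,n-O(n^{2/r})}$ for every order.*

## 7 Discussion and Related Work

**Related work on modular solving.** The analysis of tu-propagation in [13] consists of experiments and a best-case example. Govind et al. [8] give formulas that are hard for modular SAT solvers under a given partition. Singh et al. [16] derive exponential lower bounds for resolution that respects a prescribed partial order from the CNF size of interpolants. In our results the partition is chosen after the program is known, and the bounds are matched by guarantees for all programs of the given width.

**Related work on ordered resolution.** Bonet et al. [4] separate ordered from general resolution exponentially, and Johannsen [10] shows that their formulas have quasi-polynomial tree-like refutations. Separations for regular resolution [1, 17] apply to ordered resolution as well. In these results the exponent is sublinear in the number of variables. Beck and Impagliazzo [3] prove a bound $2^{(1-\varepsilon_k)n}$ for regular resolution on $k$-CNFs, where $\varepsilon_k>0$ tends to zero with $k$. For ordered resolution, Theorem 3 replaces the term $\varepsilon_kn$ by $n^{O(1/\sqrt k)}$, does so on formulas with short refutations, and shows that the exponent of this term is optimal up to a factor $2+o(1)$ as $k$ grows.

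**Origins of the techniques.** Duplicating a clause with both signs of an extra variable, as in (5) and (6), follows Alekhnovich et al. [1]. Using control variables to pass from one partition or order to all of them goes back to Lam and Ruzzo [11] and Segerlind [14]; see [9] for a recent use. Our constructions must in addition fix only a sublinear number of atoms and, for Theorem 1, use the least possible width. Lemma 2 is a form of the sunflower argument of Erdős and Rado [7]. The alternative between many disjoint sets and a small hitting set in Lemma 3 is familiar from switching lemmas [15]. The bounded-memory argument in Proposition 4 is the standard game view of resolution width [2].

## 8 Conclusion and Outlook

**Summary.** With local IRs, tu-propagation cannot always recover the efficiency of monolithic search, even if the balanced split and the IRs are optimal. For constraints of $k\ge4$ literals, the guaranteed gain of a balanced split is $n^{1/\lfloor k/2\rfloor}$ up to a logarithmic factor. For a second unit with $n^\beta$ guesses and large $k$, it is $n^{\Theta(1/\sqrt k)}$. A substantially better guarantee requires IRs that also draw on rules disabled by the current input. The positive results count rounds and do not bound the time needed to find short IRs.

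**Outlook.** The factor $(\log n)^{1/r}$ in Theorem 1 and the factor 2 in the exponents of Theorems 2 and 3 remain open. It would also be useful to have an explicit map $g$ in Section 4.2.

## Appendix A: Proofs

**Proof of Proposition 1.** Let $R$ be local and let $\tau$ be an assignment to $B$. Some $\delta\in\Delta$ is contained in $R\cup\tau$. Since $\delta|_D\subseteq\alpha$, its constraint belongs to $u_2^\alpha$. It is violated by $\alpha'\cup\tau$ for every input $\alpha'\supseteq R$, so $R$ is an IR of $u_2^\alpha$.

Conversely, let $R$ be an IR of $u_2^\alpha$. Obtain $\alpha'$ from $\alpha$ by complementing all literals outside $R$. For every $\tau$, some nogood $\delta$ of $u_2^\alpha$ is contained in $\alpha'\cup\tau$. Then $\delta|_D\subseteq\alpha\cap\alpha'=R$, and hence $\delta\subseteq R\cup\tau$. ∎

**Proof of Proposition 2.** We claim that every $R$ learned by a unit $u_j$ with $j>i$ has the following property: for each assignment $\tau\supseteq R|_B$ to $B$, the set $R\cup\tau$ contains a member of $\Delta$.

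We use induction on the time of learning. By locality, $R\cup\tau$ contains a constraint $\delta$ of $u_j$. If $\delta\notin\Delta$, then a later unit learned $\delta$ earlier, and $\delta|_B\subseteq\tau$. By induction, the subset $\delta\cup\tau$ of $R\cup\tau$ contains a member of $\Delta$. This proves the claim.

Consequently, all constraints passed from $u_{i+1},\dots,u_m$ to $u_1,\dots,u_i$ are local IRs for $B$. Everything learned within $u_1,\dots,u_i$ follows from these and from the members of $\Delta$ over $D$. When the run ends, these two families therefore cover all assignments to $D$. ∎

**Proof of Lemma 1.** Let $\alpha$ be an input that agrees with the $\gamma_x$ on $Z\cap D$, and let $R\subseteq\alpha$ be a local IR. For $x\in Y\cap D$, choose an assignment $\tau$ to $B$ that agrees with $\gamma_x$ on $Z\cap B$. Some $\delta\in\Delta$ is contained in $R\cup\tau$. It is not disabled by $\gamma_x$, so it mentions $x$. As $x\notin B$, the set $R$ mentions $x$.

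Thus two such inputs that differ on $Y\cap D$ contain no common local IR. Hence $\mathit{cov}(\Delta,B)\ge2^{|Y\cap D|}$, and the gain is at most $|D\setminus Y|\le n-|Y|$. ∎

**Proof of Proposition 3.** The width is at most $(r-1)+\max(3,r+1)=2r$.

*Existence of $g$.* Choose $g$ uniformly at random. For fixed $U$ with $|U|\ge\lambda y$ and fixed $W\subseteq X$ of size $y$, the probability that $g(U^r)$ avoids $W$ is at most $\exp(-y(\lambda y)^r/n)\le n^{-3y}$. There are at most $2^yn^y$ such pairs, so (∗) holds with probability $1-o(1)$.

*The search tree.* To *read* a selector with $q$ options, branch on $z_1,z_2,\dots$ until one is true. If none is true, branch on $w_1,w_2,\dots$ until a nogood is violated. This leaves $q$ open branches and closes $q$ others.

First read the frame selectors. This leaves $y^{r-1}$ open branches, each with a frame, and we identify placeholders with their images in it. Then, for each chain in turn, branch on the atoms $e_{i,m}$ in order of decreasing $i$ until one is true.

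- If none is true, read $\mathit{start}$. A nogood (1) is violated.
- If $e_{i,m}$ is true, branch on $f_{i,m}$. If that is true, read $\mathit{succ}_i$. A nogood (3) is violated, since $e_{i',m}$ is false for all $i'>i$.
- If $f_{i,m}$ is false, branch on $a_{i,m}$. The false branch violates (2), and the true branch stays open.

Each chain thus replaces an open branch by $y$ open and $O(yL)$ closed ones. Finally, branch on the $r$ atoms $o^\rho_{\omega_\rho}$ that (4) requires to be true, and then on $g(\omega_1,\dots,\omega_r)$ unless it is already assigned. All remaining branches violate (4) or (5). The number of leaves is $O(y^{r-1}y^{2r}L)=O(y^{3r-1/2})=O(n^3)$.

*A frame that is dense in $B$.* Only $O(y)=o(n)$ atoms lie outside the blocks, so the blocks contain at least $\varepsilon n/2$ atoms of $B$. There are at most $n/h$ cells. Those with fewer than $7r$ atoms of $B$ contain at most $7rn/h\le\varepsilon n/4$ atoms of $B$ in total. Hence at least $\varepsilon n/(4h)$ cells, a fraction of at least $\varepsilon/4$, contain $7r$ or more atoms of $B$.

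Some block has at least $\varepsilon y/4$ such cells. By the pigeonhole principle over the sets $J$, there are a frame and a set $Q\subseteq[L]^2$ with $|Q|\ge\mu y$ such that the frame maps all placeholders of the cells in $Q$ into $B$.

*Two lines.* At most $\mu y/3$ points of $Q$ lie in rows with fewer than $\mu L/3$ points of $Q$, and the same holds for columns. So at least $\mu y/3$ points of $Q$ lie in neither. For uniformly random $i_0,j_0\in[L]$, each of these points belongs to

$$U=\{(i,j)\in Q\mid (i,j_0)\in Q,\ (i_0,j)\in Q\}$$

with probability at least $(\mu/3)^2$. Fix $i_0,j_0$ with $|U|\ge\lambda y$.

*The selectors.* Set the frame selectors to a value that is assigned our frame. Chains with $d=1$ use line $j_0$ and the positions $\{i\mid(i,j_0)\in Q\}$. Chains with $d=2$ use line $i_0$ and the positions $\{j\mid(i_0,j)\in Q\}$. In each chain, set $\mathit{start}$ to the first used position on its line. Set $\mathit{succ}_i$ to the least used position greater than $i$, or to $L+1$ if there is none.

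*Isolation.* Let $Z$ consist of the selector atoms and the $7ry$ atoms of the frame, and let $Y=g(U^r)\setminus Z$. For $x\in Y$, choose $\omega_1,\dots,\omega_r\in U$ with $g(\omega_1,\dots,\omega_r)=x$. The *stop* of chain $(\rho,d)$ is the $d$-th coordinate of $\omega_\rho$, which is a used position by the definition of $U$. The assignment $\gamma_x$ sets the selectors as above and makes exactly the following frame atoms true:

- on the line of each chain, $e$ and $f$ at the used positions before the stop, and $e$ and $a$ at the stop;
- the atoms $o^\rho_{\omega_\rho}$ for $\rho\in[r]$.

The selector values disable the selector nogoods and all nogoods for other values of $v$. Among the remaining nogoods:

- (1) is disabled, because $e$ is true at the first used position.
- (2) is disabled, because every true $e$ comes with a true $f$ or $a$.
- (3) is disabled, because every true $f$ is followed by a used position with a true $e$.
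- (4) is disabled, because each chain has exactly one true $a$, and the matching $o$ is true.
- (5) is disabled for all tuples other than $(\omega_1,\dots,\omega_r)$.

The two nogoods left mention $x$, so $\gamma_x$ isolates $x$. All true frame atoms lie in cells of $Q$, hence in $B$, and the selector values do not depend on $x$. So the $\gamma_x$ agree on $Z\cap D$. By (∗) we have $n-|Y|\le10ry+7ry+y\le18ry$, and Lemma 1 applies. ∎

**Proof of Proposition 4.** A pattern set has at most $r$ placeholders, since $r\ge3$. An instance therefore has at most $(r-t)+r(t+1)+1=r(t+2)-t+1$ literals.

*The refutation.* Consider a strategy that queries atoms, may forget values, and holds at most $K$ literals at any time. Suppose that, whatever answers it receives, it holds a nogood of $\Delta^{\mathrm{unb}}$ after a bounded number of steps. By backward induction, every set it holds has a subset that is derivable by resolution using nogoods of at most $K$ literals: a query corresponds to at most one resolution step, and forgetting needs none. This gives a refutation of size at most $(2n+1)^K$.

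A strategy can find a true option of a selector while holding three of its literals. Holding $\mathbf Tw_{j-1}$ (nothing if $j=1$), it queries $z_j$ and stops if $z_j$ is true. Otherwise it holds a nogood if $j=q$, and queries $w_j$ if $j<q$. If $w_j$ is false, it holds a nogood. If not, it keeps only $\mathbf Tw_j$ and continues.

Our strategy first finds and keeps true options of the global selectors. It *looks up* a placeholder by finding true options of its $t$ address selectors and querying the addressed atom. Using lookups in place of queries, it finds and keeps true options $j_1,\dots,j_r$ of the inner selectors. It then queries $x_j$ and holds an instance of (6). It never needs more than $r+2$ lookups at once, so $K=O(rt)$ is a constant.

*The gain.* Let $N=O(q^2)$ be the number of selector atoms, and suppose $|B|\ge N+Mq^{r-t}$. This threshold is $O(q^{r-t+1})$, since $t<r$. By the pigeonhole principle, for some $v\in[q]^{r-t}$ the set $B$ contains $M$ distinct atoms of the form $x_{(v,v')}$. Set the global selectors to $v$, and set the address selectors so that the placeholders are mapped bijectively to these atoms.

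Let $Z$ consist of these $M$ atoms and the selector atoms, and let $Y=X\setminus Z$. For $x\in Y$, choose $j$ with $x_j=x$, and obtain $\gamma_x$ by also setting the inner selectors to $j_1,\dots,j_r$. This disables every nogood except two instances of (6), which mention $x$. The $\gamma_x$ differ only inside $B$. By Lemma 1 the gain is at most $N+M=O(n^{2/r})$. ∎

**Proof of Lemma 2.** We build a tree of literal sets with root $\emptyset$. A node is a leaf if it satisfies property 2.

At any other node $S$, take a maximal family of pairwise disjoint remainders $\delta\setminus S$ with $S\subseteq\delta\in\Delta$. It has fewer than $p$ members, so they mention fewer than $kp$ atoms. Every remainder is nonempty and, by maximality, mentions one of these atoms. The children of $S$ are the sets that extend $S$ by a literal over one of these atoms and are contained in some nogood of $\Delta$.

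The stems are the leaves. The tree has depth at most $k$ and branching at most $2kp$, which bounds their number. Every nogood that contains an inner node contains one of its children, which gives property 1. Let $H_d$ be the set of atoms in nodes of depth at most $d$. Then $|H_d|\le\sum_{j<d}(2kp)^j\,kp\le(2kp)^d$, and the first $\min(d,|S|)$ literals on a path to a leaf $S$ are over $H_d$. ∎

**Proof of Lemma 3.** Each literal belongs to $\alpha$ with probability at least $\eta$, independently for different atoms. Among $p$ disjoint sets of at most $k$ literals, the probability that none is contained in $\alpha$ is therefore at most $\exp(-\eta^kp)$. There are at most $(2n+1)^k$ stems, so (G1) fails with probability at most $(2n+1)^k\exp(-\eta^kp)$.

For (G2), fix a consistent set $C$ of fewer than $k$ literals. Start with $\Lambda=\{S\setminus C\mid S\text{ is a stem},\ C\subseteq S\}$ and repeat the following steps.

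1. If $\Lambda$ is empty or contains $\emptyset$, stop.
2. Choose a maximal disjoint subfamily of $\Lambda$ by a fixed rule. If it has at least $p$ members, stop. The process *fails* if none of these members is contained in $\alpha$.
3. Otherwise *reveal* the fewer than $kp$ atoms of the subfamily, i.e., whether they are in $B$ and, if not, their values. Keep the members of $\Lambda$ all of whose literals over these atoms are in $\alpha$, and delete those literals from them.

By maximality, step 3 shortens every member that it keeps. So at most $k^2p$ atoms are revealed in total. Members of $\Lambda$ mention only unrevealed atoms, so the process fails with probability at most $\exp(-\eta^kp)$. There are at most $(2n+1)^k$ sets $C$. It remains to derive (G2) when no process fails.

Let $T$ be a minimal trace, belonging to the active stem $S$, and let $C\subsetneq T$. The process for $C$ cannot end with a member of $\Lambda$ that is contained in $\alpha$, because that member would come from an active stem with trace $C$. It therefore ends with $\Lambda$ empty. Hence $S\setminus C$ has a literal over a revealed atom that is not in $\alpha$. As $S$ is active, this literal is over $B$, so it lies in $T\setminus C$.

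Thus $T$ can be built from $\emptyset$ one literal at a time, and at each step the next literal is among at most $2k^2p$ candidates determined by $B$, $\alpha$ and the current set. This gives (G2). ∎

**Proof of Proposition 5.** Let $(B,\alpha)$ be good. For each minimal trace, choose an active stem $S$ with this trace and a nogood $\delta\supseteq S$ as in (G1). Then $\delta|_B=S|_B$ and $\delta|_D\subseteq\alpha$. Let $R_\alpha\subseteq\alpha$ be the union of the sets $\delta|_D$.

The set $R_\alpha$ is a local IR. Indeed, for every assignment $\tau$ to $B$, the assignment $\alpha\cup\tau$ contains a nogood and hence a stem, which is active. So $\tau$ contains a minimal trace, and $R_\alpha\cup\tau$ contains the nogood chosen for it.

We cover the good inputs by the sets $R_\alpha$. Every other input is a local IR itself, and we cover it separately. In both parts below, $|B|$ is binomially distributed with mean $b$. Its most likely value is then $b$, so $\Pr[|B|=b]\ge1/(n+1)$.

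*Part 1.* Let $r=\lfloor k/2\rfloor$. Choose a constant $0<\kappa\le\varepsilon/2$ such that there are at most $2^{\varepsilon n/2}$ sets of at most $\kappa n$ literals. Let $p$ be the largest integer with $(2k+1)(2k^2p)^r\le\kappa n$. Then $p=\Theta(n^{1/r})$ and $|H_r|\le\varepsilon n/2$.

Keep $H_r$ out of $B$, and put every other atom into $B$ with probability $b/(n-|H_r|)\le1-\varepsilon/2$. By Lemma 3 with $\eta=\varepsilon/4$, there is a set $B$ of size $b$, disjoint from $H_r$, for which the fraction of inputs that are not good is at most

$$2(n+1)(2n+1)^k\exp(-\eta^kp)=2^{-\Omega(p)}.$$

Let $\alpha$ be good. By (G2), at most $2(2k^2p)^r$ minimal traces have size at most $r$, and each contributes at most $k$ literals to $R_\alpha$. A stem with a larger trace has at least $r+1$ atoms in $B$ and at least $r$ atoms in $H_r$. Since $k\le2r+1$, the nogood chosen for it has no further literal, so it contributes only literals over $H_r$. Therefore

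$$|R_\alpha|\le|H_r|+2k(2k^2p)^r\le\kappa n.$$

It follows that $\mathit{cov}(\Delta,B)\le2^{\varepsilon n/2}+2^{|D|-\Omega(p)}$. As $|D|\ge\varepsilon n$, the gain is $\Omega(p)$.

*Part 2.* Choose $\theta'>0$ with $\theta<\theta'<\sqrt{(1-\beta)/k}$. Let $p=\lceil n^{\theta'}\rceil$ and $t=\lfloor k\theta'/(1-\beta)\rfloor$. Then $k\theta'<(1-\beta)(t+1)$ and $\theta't<1$.

Put each atom into $B$ with probability $b/n$. Conditioned on $|B|=b$, the probability that some stem has more than $t$ atoms in $B$ is at most $(2kp)^k2^k(b/n)^{t+1}=o(1)$. So with probability at least $1/(2n+2)$, the set $B$ has size $b$ and contains at most $t$ atoms of each stem. By Lemma 3 with $\eta=1/4$, for some such $B$ only a fraction $2^{-\Omega(p)}$ of the inputs is not good.

For good $\alpha$ we have $|R_\alpha|\le2k(2k^2p)^t=O(n^{\theta't})=o(n)$. Hence $\mathit{cov}(\Delta,B)\le2^{o(n)}+2^{|D|-\Omega(p)}$. The gain is $\Omega(n^{\theta'})$, which exceeds $n^\theta$. ∎

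**Proof of Theorem 1.** The lower bound is Proposition 5(1). The upper bound and the search tree are given by Proposition 3, since $2r\le k$. ∎

**Proof of Theorem 2.** Part 1 is Proposition 5(2). For part 2, apply Proposition 4 with

$$r=\Big\lfloor\frac1{\theta_0}-\frac5{2(1-\beta)}\Big\rfloor,\qquad t=\lceil(1-\beta)r\rceil+2.$$

For large $k$ we have $r\ge3/\beta$, and so $t<r$. The width is at most

$$r(t+2)\le(1-\beta)r^2+5r\le(1-\beta)\Big(r+\frac5{2(1-\beta)}\Big)^2\le k.$$

Moreover, $(r-t+1)/r\le\beta-1/r$, so the proposition covers all $B$ of size $\lfloor n^\beta\rfloor$. Finally, $2/r\le2\theta_0+C/k$ for a constant $C$ that depends only on $\beta$. ∎

**Proof of Theorem 3.** *Part 1.* We use the following observation. Let $U$ be an ordered set of atoms, and let $R$ be a consistent set of literals over other atoms. If $R\cup\tau$ contains an available nogood for every assignment $\tau$ to $U$, then some subset of $R$ has an ordered derivation of size less than $2^{|U|+1}$ that resolves only on $U$. It is obtained by resolving from the leaves to the root of the complete binary tree over $U$ and skipping unnecessary steps.

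Let $\theta=\beta=1/(\sqrt k+1)$, so that $k\theta^2<1-\beta$. By Proposition 5(2), some $B$ of size $b=\lfloor n^\theta\rfloor$ has $\mathit{cov}(\Delta,B)\le2^{|D|-b}$. Apply the observation with $U=B$ to each IR of an optimal cover, and then once with $U=D$ and $R=\emptyset$. The result is an ordered refutation of size at most $2^{|D|-b}2^{b+1}+2^{|D|+1}=2^{n-b+2}$.

*Part 2.* Take $\Delta=\Delta^{\mathrm{unb}}$ with $t=r-1$. It has width $r^2+2\le k$ and a refutation of polynomial size. Consider any ordered refutation, and let $B$ consist of the first $\lceil C'n^{2/r}\rceil$ atoms of its order.

Given an input $\alpha$, start at $\emptyset$. While the current nogood is a resolvent on an atom of $D$, move to the premise that is contained in $\alpha$. The walk ends at a nogood $R\subseteq\alpha$ that is in $\Delta$ or is a resolvent on an atom of $B$. Since the refutation is ordered, the derivation of $R$ resolves only on $B$. Hence every $\delta\in\Delta$ used in it satisfies $\delta|_D\subseteq R$.

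For every assignment $\tau$ to $B$, the assignment $\alpha\cup\tau$ violates $R$. By soundness it violates one of these $\delta$, which is then contained in $R\cup\tau$. So $R$ is a local IR. The refutation thus contains a cover of all inputs by local IRs, and by Proposition 4 its size is at least $2^{\,n-|B|-C'n^{2/r}}=2^{\,n-O(n^{2/r})}$. ∎
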